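# A frequency ceiling for high-dimensional learning in sparsely connected cerebellum-like networks

Claude

*Autonomous unpublished manuscript*

**Abstract** A cerebellar granule cell has about four inputs, yet kernel theories of cerebellar learning usually analyze an infinitely wide, fully connected expansion. Here, we determine what the finite, sparsely connected circuit can learn. In our model, $D$ task variables, uniform on a sphere, are embedded linearly in $N$ mossy fibers. Each of $M$ granule cells reads $K$ fibers, and a readout is trained on $P$ examples. We let $D\to\infty$ with $K$ fixed, while $N,M,P$ grow as powers of $D$ with non-integer exponents above one. We prove that the highest spherical-harmonic frequency that can be learned in an isotropic random target is

$$\min\{\lfloor\log_D P\rfloor,\ \lfloor\log_D M\rfloor,\ K\lfloor\log_D N\rfloor\}.$$

A Gaussian embedding with random wiring, equal excitatory weights and ridge regression attains this frequency at all but finitely many thresholds. The third term is a ceiling that no number of cells or examples removes. For $K\ge2$, each fixed frequency above it stays out of reach even if the embedding, wiring and cell nonlinearities are optimized for the target. For generic exponents of $N$, we also obtain the exact limiting mean error while a frequency at or below the ceiling is being learned. Without regularization, in-degree and coding level enter this error through a single explicit ratio.

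## Introduction

Since Marr, 1969 and Albus, 1971, the granule cell layer has been viewed as a nonlinear expansion that allows a Purkinje cell to learn complicated functions with a linear readout. It is built from very simple parts, as each granule cell samples roughly four mossy fibers. For random categorization tasks, such low in-degrees perform well (Litwin-Kumar et al., 2017; Cayco-Gajic et al., 2017). Whether they restrict the learning of structured input-output mappings is much less clear.

Xie et al., 2023 brought structured tasks into this theory. They placed a few task variables inside a larger mossy fiber population, decomposed the target into spherical harmonics, and showed that coding level controls which frequencies are learned most easily. Their error formula assumes infinitely many cells with independent Gaussian weights. They supported its use for sparse wiring with simulations at $D=3$ and an analysis of overlaps between pairs of cells, and concluded that good architectural parameters depend little on the task. They left finite network size for future work.

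Pairwise overlaps cannot decide when sparse wiring is harmless. Two cells share a fiber with probability at most $K^2/N$, so pairs look independent whenever $N$ is large. Nevertheless, the whole population is assembled from only $N$ input signals, which constrains the functions it spans. Sharp theories of random feature regression (Mei et al., 2022; Hu et al., 2024) take the weights of different cells to be independent, and so do not capture this constraint.

We analyze the sparse network directly, in the limit of many task variables and polynomially larger populations. We find that in-degree and mossy fiber redundancy multiply: frequency $k$ requires $N$ of order $D^{\lceil k/K\rceil}$. This requirement holds for arbitrary cells with $K$ inputs, and random excitatory wiring meets it. Below the resulting ceiling, and away from exceptional growth exponents and thresholds, we derive exact learning curves for the case in which $P$ is comparable to the number of modes being learned and $M$ is comparable or larger. They show when sparse connectivity is free and what it costs otherwise.

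## Results

Task variables $x$ are uniform on the unit sphere in $\mathbb R^D$. Mossy fiber $j$ has activity $n_j=a_j\cdot x$, where $a_j$ is a row of an $N\times D$ matrix $A$. A target $y$ is a sum of components $y_k$ in the spaces $H_k$ of spherical harmonics of frequency $k$. The dimension of $H_k$ is $d_k\sim D^k/k!$. An *isotropic Gaussian target* has independent Gaussian coefficients, with variance $v_k/d_k$ in $H_k$ and $\sum_kv_k=1$.

Our lower bounds apply to any cells that read at most $K$ fibers. Our other results concern the *random network*, which is the dense-sparse model in Appendix 1 of Xie et al., 2023. Its rows $a_j$ are independent standard Gaussian vectors. Each cell independently picks a uniformly random tuple $S$ of $K$ distinct fibers and responds with

$$h_S(x)=\Big(K^{-1/2}\sum_{j\in S}n_j-\theta\Big)_+ .\tag{1}$$

The fixed threshold $\theta$ sets the coding level $f=\Pr(\mathcal N(0,1)>\theta)$. Let $\sigma_n$ be the coefficient of $(\,\cdot-\theta)_+$ on the normalized Hermite polynomial $e_n=\mathrm{He}_n/\sqrt{n!}$. Then $\sigma_0>0$, $\sigma_1=f$, and

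$$\sigma_n=\frac{e^{-\theta^2/2}\,\mathrm{He}_{n-2}(\theta)}{\sqrt{2\pi\, n!}}\qquad(n\ge2).\tag{2}$$

Each $\sigma_n$ vanishes at only finitely many thresholds. The readout is fitted by ridge regression with penalty $\lambda$, and "Error" is the mean squared test error averaged over networks and training sets (see Methods). Proofs are given in Appendix 1.

### In-degree and mossy fiber number impose a frequency ceiling

Let $V(A)$ be the closed linear span of all square-integrable functions of at most $K$ of the $n_j$, and let $\Pi_{V(A)}$ be the orthogonal projection onto it. This space contains the output of every network of in-degree $K$, regardless of its width, wiring, weights or dendritic nonlinearities.

**Theorem 1.** *Let $D\ge4$, $k\ge1$ and $q=\lceil k/K\rceil$. Let $y$ be an isotropic Gaussian target in $H_k$.*

*(a) For every $A$, and every integer $m\ge0$ with $k>Km$,*

$$\mathbb E\|\Pi_{V(A)}y\|^2\le \frac{N d_{k-q}}{d_k}\le N\left(\frac{K(m+1)}{D-3}\right)^{m+1}.\tag{3}$$

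*(b) If $A$ may depend on the target, then for an absolute constant $C$,*

$$\mathbb E\sup_A\|\Pi_{V(A)}y\|^2\le C\,\frac{N(D+d_{k-q})\log d_k}{d_k}.\tag{4}$$

Thus, when $K$ and $m$ are fixed and $N\ll D^{m+1}$, every frequency above $Km$ is almost invisible to the granule cell layer. For $K,k\ge2$ we have $D\le d_{k-q}$, so plasticity throughout the pathway improves the first bound in Equation 3 by at most a logarithmic factor.

The ceiling is lower than a count of input combinations suggests. With $D=200$, $N=2{,}000$ and $K=2$, there are about $2.0$ million pairs of fibers and only $1.35$ million modes of frequency three. Equation 3 nonetheless shows that less than 30% of the variance at that frequency can be represented. The reason is that a monomial of degree $k$ in $K$ inputs must contain some input to the power $q$, and only $N$ such powers are available.

### Random excitatory wiring reaches the ceiling

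**Theorem 2.** *Fix $K\ge1$ and non-integers $\nu,\nu_M,\nu_P>1$. Let $D\to\infty$ with $N=D^{\nu+o(1)}$, $M=D^{\nu_M+o(1)}$ and $P=D^{\nu_P+o(1)}$. Set*

$$\ell=\min\{\lfloor\nu_P\rfloor,\ \lfloor\nu_M\rfloor,\ K\lfloor\nu\rfloor\}.\tag{5}$$

*(a) Suppose $\sigma_0,\dots,\sigma_\ell\ne0$ and $\lambda=\log D$. Uniformly over targets with $\|y\|=1$, the random network has*

$$\mathrm{Error}=\sum_{k>\ell}\|y_k\|^2+o(1).$$

*(b) Take any embedding and any $M$ cells with at most $K$ inputs, chosen independently of an isotropic Gaussian target. Every rule that sets the readout weights from $P$ examples has expected error at least $\sum_{k>\ell}v_k-o(1)$.*

The first two terms in Equation 5 are familiar from fully connected networks (Mei et al., 2022). The third says that each synapse onto a granule cell contributes $\lfloor\log_DN\rfloor$ to the attainable frequency. Mossy fibers beyond the first $D$ add no information about $x$, but they enlarge the set of learnable tasks.

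### Exact learning curves of finite, sparsely connected networks

We next resolve the transition during which frequency $k$ is acquired. Write $m=\lfloor\nu\rfloor$. A cell's response is a sum of products $\prod_{j=1}^Ke_{\alpha_j}(n_{S_j})$, indexed by $\alpha\in\{0,1,\dots\}^K$. Define

$$\omega(\alpha)=\sum_{j=1}^K\min(\alpha_j,\nu).\tag{6}$$

Across all cells, the products with index $\alpha$ span at most $D^{\omega(\alpha)+o(1)}$ dimensions. Those with $\omega<k$ occupy too few dimensions to affect the learning of $H_k$. Those with $\omega=k$ carry the signal, and those with $\omega>k$ act as noise.

Throw $n$ balls independently and uniformly into $K$ urns, let $\alpha$ be the occupancies, and put $p_n=\Pr(\omega(\alpha)\ge k)$. The signal power, the noise power and their ratio are

$$s=p_k\sigma_k^2,\qquad b=\sum_{n>k}p_n\sigma_n^2,\qquad \zeta=b/s.\tag{7}$$

Here $p_k$ is the probability that no urn receives more than $m$ of the $k$ balls. It is positive exactly when $k\le Km$.

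**Theorem 3.** *Fix $K\ge1$, $\lambda>0$, and $\nu>1$ such that none of $\nu,2\nu,\dots,K\nu$ is an integer. Fix $1\le k\le Km$ and suppose $\sigma_0,\dots,\sigma_k\ne0$. Let $D\to\infty$ with*

$$N=D^{\nu+o(1)},\qquad P/d_k\to\psi_P\in(0,\infty),\qquad M/d_k\to\psi_M\in(0,\infty].$$

*Put $\rho(u)=(1-u)(\zeta+u)/u$. Let $u=u(\lambda)$ be the unique solution in $(0,1)$, with $\rho(u)<\min(\psi_P,\psi_M)$, of*

$$\lambda=\frac{su}{1-u}\,\big(\psi_P-\rho(u)\big)\Big(1-\frac{\rho(u)}{\psi_M}\Big),\tag{8}$$

*and let $\Lambda=\lambda\psi_P/(\psi_P-\rho(u))$. Uniformly over targets with $\|y\|=1$, the random network has*

$$\mathrm{Error}=(u\Lambda'-u'\Lambda)\,\|y_k\|^2+\Lambda'\sum_{l>k}\|y_l\|^2+o(1),\tag{9}$$

*where primes denote derivatives in $\lambda$.*

The formula simplifies if we then let $\lambda\downarrow0$ with $\psi_P\ne\psi_M$. In this *unregularized limit*, $u$ solves $\rho(u)=\min(\psi_P,\psi_M)$, and the coefficient of $\|y_k\|^2$ becomes

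$$\begin{cases}\dfrac{u^2}{1-(1-u)^2/\psi_P}+\dfrac{u\,\psi_P}{\psi_M-\psi_P},&\psi_P<\psi_M,\\[3mm]\dfrac{u\,\psi_P}{\psi_P-\psi_M},&\psi_P>\psi_M.\end{cases}\tag{10}$$

The first term in the upper line has the form of the kernel prediction used by Xie et al., 2023, with eigenvalue $s/d_k$ and effective ridge $b$. The second is the finite-size correction.

### The cost of sparse connectivity is task-dependent

A fully connected network has the ratio $\zeta_{\rm dense}=\sum_{n>k}\sigma_n^2/\sigma_k^2$, corresponding to $p_n=1$ (compare Hu et al., 2024).

**Corollary 1.** *Under the assumptions of Theorem 3, with $\psi_P\neq\psi_M$:*

*(a) Equation 10 is strictly increasing in $\zeta$. For a target whose highest frequency is $k$, admissible thresholds are therefore ranked by $\zeta$ alone in the unregularized limit, independently of $\psi_P$ and $\psi_M$.*

*(b) We have $\zeta_{\rm dense}\le\zeta\le\zeta_{\rm dense}/p_k$ and $p_k\ge1-\binom{k}{m+1}K^{-m}$. The equality $\zeta=\zeta_{\rm dense}$ holds if and only if $k\le m$.*

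Part (a) reduces the choice of coding level in a finite, sparse network to minimizing the explicit function of $\theta$ given by Equations 2 and 7. Part (b), together with Theorem 1, separates three regimes (Table 1).

**Table 1.** Effect of sparse connectivity on frequency $k$, with $m=\lfloor\log_DN\rfloor$.

| Frequency | Comparison with full connectivity |
|---|---|
| $k\le m$ | Same limiting learning curve |
| $m<k\le Km$ | Learnable, with strictly larger error in Equation 10 |
| $k>Km$ | A vanishing fraction of the variance is representable |

### A small in-degree suffices across task dimensions

The in-degree required for frequency $k$ is $\lceil k/m\rceil$, which depends on the task. However, a circuit gains nothing from a ceiling above the frequency that its cell count supports. This gives a criterion that involves anatomy alone.

**Corollary 2.** *In Theorem 2, let $\nu_M=r\nu$ with $r\ge1$. The inequality $K\lfloor\nu\rfloor\ge\lfloor\nu_M\rfloor$ holds for every admissible $\nu$ if and only if $K\ge\lceil2r\rceil-1$.*

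In-degree four is thus never the limiting resource when $M\le N^{5/2}$. The estimates for one Purkinje cell used by Xie et al., 2023, namely $M=200{,}000$ and $N=7{,}000$, give $r\approx1.38$. At that exponent two inputs suffice to reach the highest frequency allowed by $M$, and further inputs affect the learning curve through $s$ and $b$.

## Discussion

We have identified mossy fiber number, acting jointly with in-degree, as a third limit on learning alongside sample size and network width. In the scaling regime we study, random excitatory wiring reaches the same frequency as the best fixed network with the same resources. Its learning curve differs from that of a fully connected network through the occupancy probabilities $p_n$.

### Relationship to previous theories

Harris, 2019 showed that sparse random features yield additive models of order $K$ in the input coordinates. That setting corresponds to $N=D$. Our results show that an overcomplete embedding multiplies the attainable order by $\lfloor\log_DN\rfloor$. Dorrell and Latham, 2026 studied biased and grouped connectivity through an infinitely wide kernel with Gaussian weights, which does not include the dependence between cells responsible for our ceiling.

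For independent weights, the staircase of learnable frequencies is due to Ghorbani et al., 2021 and Mei et al., 2022. Exact transition curves were obtained by Mei and Montanari, 2022 at frequency one, by Xiao et al., 2022 for kernels, and by Hu et al., 2024 at all polynomial scalings. The dependence of Equation 9 on a given signal and noise power has the structure found in those works. To our knowledge, the ceiling, its attainability, the decomposition by $\omega(\alpha)$, and the validity of such a curve for cells that share inputs are new.

Several tools are borrowed. The link between ridge functions and polynomials that vanish on subspaces is classical (Lin and Pinkus, 1993), and Maiorov, 1999 used sign-pattern counts to bound approximation by ridge functions. Exchangeability arguments for ridge regression appear in Mourtada and Rosasco, 2022. Our resolvent argument follows Bai and Zhou, 2008 and Yaskov, 2016, and we check its hypothesis with the four-cycle test of Chung et al., 1989.

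### Assumptions and extensions

Theorem 1 holds at finite sizes, but Theorems 2 and 3 are asymptotic, and we have not tested their accuracy in simulations. They do not settle the case of fixed small $D$ and growing frequency. In particular, they do not conflict with the agreement between sparse and dense networks that Xie et al., 2023 observed at $D=3$, where Equation 3 is not restrictive.

We have not derived the learning curve at integer exponents of $N$, including $N\propto D$. The coding level is held fixed as $D$ grows, and the unregularized limit is taken after $D\to\infty$. The ceiling concerns typical targets. A special target, such as a function of a single mossy fiber, can have high frequency and still be representable.

Linearity of the embedding is essential to our argument, since nonlinear processing upstream can supply polynomial degree. Global linear inhibition does not remove the ceiling at a fixed frequency. If every cell also reads one common signal $a_0\cdot x$, imposing the extra condition $\partial_{a_0}y=0$ in Lemma 1 adds only $d_{k-1}/d_k$ to Equation 3.

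### Implications for cerebellar representations

Only distinct tuning directions count toward $N$ in Theorem 1. A clustered input layer, in which each fiber copies one task variable, has $D$ such directions. Its ceiling is at most $K$, however many fibers it contains. This gives a precise form to the advantage of distributed inputs reported by Xie et al., 2023.

The model also separates two manipulations. Changing the coding level alters the ratio $\zeta$, but cannot lift the ceiling. Reducing the diversity of mossy fiber tuning can lower the ceiling even when the task variables remain perfectly decodable. The resulting deficit should be specific to high-order interactions and should persist with further training.

## Methods

### Learning of readout weights

Given independent inputs $x^1,\dots,x^P$ and noiseless labels, the network predicts $\hat y_w=M^{-1/2}\sum_iw_ih_{S_i}$. The weights minimize

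$$\sum_\mu\big(y(x^\mu)-\hat y_w(x^\mu)\big)^2+\lambda|w|^2.$$

### Performance metrics

Norms and inner products of functions refer to the uniform probability measure on the sphere. We define $\mathrm{Error}=\mathbb E\|y-\hat y_w\|^2$, averaging over $A$, the wiring and the training inputs. This is a rotation-invariant quadratic form in $y$, and it is bounded by Equation A3 below. The spaces $H_k$ are irreducible and inequivalent, so Schur's lemma gives

$$\mathrm{Error}=\sum_k\beta_k\|y_k\|^2\tag{11}$$

with coefficients that do not depend on $y$. A fixed target therefore has the same error as the isotropic Gaussian target with the same spectrum.

### Spherical harmonics

We use the following standard facts (Dai and Xu, 2013, Chapter 1). Elements of $H_k$ are identified with homogeneous harmonic polynomials, and $\Pi_k$ is the projection onto $H_k$. For $D\ge3$,

$$\frac{d_k}{d_{k-1}}=\frac{(2k+D-2)(k+D-3)}{(2k+D-4)\,k}\ge1+\frac{D-3}{k}.\tag{12}$$

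An isotropic Gaussian target in $H_k$ has covariance $P_{k,D}(x\cdot x')$, where $P_{k,D}$ is the ultraspherical polynomial with $P_{k,D}(1)=1$. Also $\mathbb E\,P_{k,D}(x\cdot x')^2=1/d_k$. As $D\to\infty$, we have $\sqrt{d_k}\,P_{k,D}(t/\sqrt D)\to e_k(t)$ coefficientwise. The coefficient $\eta_D$ of $P_{k,D}$ in the expansion of $t^k$ tends to one.

Write $D_{(k)}=D(D+2)\cdots(D+2k-2)$ and $[F,F']=F(\nabla)F'$. Harmonic forms of degree $k$ satisfy $\langle F,F'\rangle=[F,F']/D_{(k)}$. For any form $F$ of degree $k$,

$$\Pi_kF=\sum_{i\le k/2}\frac{(-1)^i|x|^{2i}\Delta^iF}{2^i\,i!\prod_{r=1}^i(D+2k-2-2r)}.$$

Multiplication by $|x|^2$ is adjoint to $\Delta$ under $[\cdot,\cdot]$. Hence, for forms of degree $k$,

$$\langle\Pi_kF,\Pi_kF'\rangle=\sum_{i\le k/2}g_{i,D}\,D^{-k-i}\,[\Delta^iF,\Delta^iF'],\tag{13}$$

where each $g_{i,D}$ converges as $D\to\infty$.

### Hermite decomposition of granule cell responses

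For fixed $x$, the $n_j$ are independent standard Gaussians, and $\mathbb E\,e_n(a\cdot x)e_{n'}(a\cdot x')=\delta_{nn'}(x\cdot x')^n$. The Hermite addition formula gives

$$h_S=\sum_\alpha c_\alpha\prod_{j=1}^Ke_{\alpha_j}(n_{S_j}),\qquad c_\alpha=\sigma_{|\alpha|}\sqrt{\frac{|\alpha|!}{\alpha!\,K^{|\alpha|}}},\tag{14}$$

where $|\alpha|=\sum_j\alpha_j$ and $\alpha!=\prod_j\alpha_j!$. Thus $s$ and $b$ are the sums of $c_\alpha^2$ over $\omega(\alpha)=k$ and $\omega(\alpha)>k$, respectively. We also use hypercontractivity: a polynomial $F$ of degree $n$ in Gaussian variables satisfies $\|F\|_r\le(r-1)^{n/2}\|F\|_2$ for $r\ge2$ (Janson, 1997).

## References

Albus JS. 1971. A theory of cerebellar function. *Mathematical Biosciences* 10:25–61.

Bai Z, Zhou W. 2008. Large sample covariance matrices without independence structures in columns. *Statistica Sinica* 18:425–442.

Cayco-Gajic NA, Clopath C, Silver RA. 2017. Sparse synaptic connectivity is required for decorrelation and pattern separation in feedforward networks. *Nature Communications* 8:1116.

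Chung FRK, Graham RL, Wilson RM. 1989. Quasi-random graphs. *Combinatorica* 9:345–362.

Dai F, Xu Y. 2013. *Approximation Theory and Harmonic Analysis on Spheres and Balls.* Springer.

Dorrell W, Latham PE. 2026. Mapping connectomic structure to function(s) in cerebellar-like networks using kernel regression. arXiv:2601.09320.

Ghorbani B, Mei S, Misiakiewicz T, Montanari A. 2021. Linearized two-layers neural networks in high dimension. *Annals of Statistics* 49:1029–1054.

Goldberg PW, Jerrum MR. 1995. Bounding the Vapnik-Chervonenkis dimension of concept classes parameterized by real numbers. *Machine Learning* 18:131–148.

Harris KD. 2019. Additive function approximation in the brain. arXiv:1909.02603.

Hoeffding W. 1963. Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association* 58:13–30.

Hu H, Lu YM, Misiakiewicz T. 2024. Asymptotics of random feature regression beyond the linear scaling regime. arXiv:2403.08160.

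Janson S. 1997. *Gaussian Hilbert Spaces.* Cambridge University Press.

Lin VY, Pinkus A. 1993. Fundamentality of ridge functions. *Journal of Approximation Theory* 75:295–311.

Litwin-Kumar A, Harris KD, Axel R, Sompolinsky H, Abbott LF. 2017. Optimal degrees of synaptic connectivity. *Neuron* 93:1153–1164.

Maiorov VE. 1999. On best approximation by ridge functions. *Journal of Approximation Theory* 99:68–94.

Marr D. 1969. A theory of cerebellar cortex. *Journal of Physiology* 202:437–470.

Mei S, Misiakiewicz T, Montanari A. 2022. Generalization error of random feature and kernel methods: hypercontractivity and kernel matrix concentration. *Applied and Computational Harmonic Analysis* 59:3–84.

Mei S, Montanari A. 2022. The generalization error of random features regression: precise asymptotics and the double descent curve. *Communications on Pure and Applied Mathematics* 75:667–766.

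Mourtada J, Rosasco L. 2022. An elementary analysis of ridge regression with random design. *Comptes Rendus Mathématique* 360:1055–1063.

Warren HE. 1968. Lower bounds for approximation by nonlinear manifolds. *Transactions of the American Mathematical Society* 133:167–178.

Xiao L, Hu H, Misiakiewicz T, Lu YM, Pennington J. 2022. Precise learning curves and higher-order scaling limits for dot-product kernel regression. *Advances in Neural Information Processing Systems* 35.

Xie M, Muscinelli SP, Harris KD, Litwin-Kumar A. 2023. Task-dependent optimal representations for cerebellar learning. *eLife* 12:e82914.

Yaskov P. 2016. Necessary and sufficient conditions for the Marchenko-Pastur theorem. *Electronic Communications in Probability* 21.

## Appendix 1

After Section 1, constants may depend on the fixed parameters, but not on $D,N,M,P$. For matrices, $\|\cdot\|$ is the operator norm and $\|\cdot\|_F$ is the Frobenius norm.

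### 1 Targets that cells with $K$ inputs cannot represent

**Lemma 1.** *Let $y\in H_k$ and $q=\lceil k/K\rceil\ge1$. If the directional derivatives $\partial_{a_j}^qy$ vanish identically for all $j$, then $y\perp V(A)$.*

*Proof.* Let $E$ be the span of at most $K$ rows of $A$. The polynomial $y(\sum_jt_ja_j)$, with the sum taken over these rows, is homogeneous of degree $k$. It has degree at most $q-1$ in each $t_j$. Since $K(q-1)<k$, it is zero, so $y$ vanishes on $E$.

If $E=\mathbb R^D$, we are done. Otherwise, average $y$ over the orthogonal group of $E^\perp$. The result is a harmonic polynomial that vanishes on $E$, and hence has the form

$$\bar y=\sum_{i\ge1}|x_\perp|^{2i}F_i(x_E).$$

If $i$ were the first index with $F_i\ne0$, the term of $\Delta\bar y$ of lowest order in $|x_\perp|$ would be

$$2i(2i+\dim E^\perp-2)\,|x_\perp|^{2i-2}F_i\ne0.$$

Therefore $\bar y=0$. Any function $g$ of the selected fibers is invariant under the group, so $\langle y,g\rangle=\langle\bar y,g\rangle=0$. ∎

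*Proof of Theorem 1.* The operator $\partial_a^q$ maps $H_k$ to $H_{k-q}$. Define

$$U_k(A)=\Big\{\sum_{j=1}^N(\partial_{a_j}^q)^*F_j:\ F_j\in H_{k-q}\Big\}.\tag{A1}$$

By Lemma 1, the orthogonal complement of $U_k(A)$ in $H_k$ is orthogonal to $V(A)$. Hence $\|\Pi_{V(A)}y\|\le\|\Pi_{U_k(A)}y\|$. The bound $\dim U_k(A)\le Nd_{k-q}$ gives the first inequality in (a). For the second, Equation 12 and $k\le Kq$ give

$$d_k/d_{k-q}\ge\Big(1+\frac{D-3}{Kq}\Big)^q.$$

The right side increases with $q$, and $q\ge m+1$.

For (b), put $d=d_k$ and $n=N(D+d_{k-q})$. We may assume $n\le d$, since the claim is otherwise trivial. In orthonormal coordinates, $\bigcup_AU_k(A)$ is the image of a polynomial map $z:\mathbb R^n\to\mathbb R^d$ of degree $q+1$.

We use Warren's bound: $L\ge n$ polynomials of degree at most $\delta$ in $n$ real variables take at most $(8e\delta L/n)^n$ sign patterns in $\{-,0,+\}^L$ (Warren, 1968; Goldberg and Jerrum, 1995). Apply it to the polynomials $z_i$ and $d^2z_i^2-j^2|z|^2$, for $1\le i,j\le d$. For $z\ne0$, their signs determine each coordinate of $z/|z|$ to within $1/d$.

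Since $q\le d$, the unit vectors in $\bigcup_AU_k(A)$ have a $d^{-1/2}$-net of size at most $\exp(Cn\log d)$. Each $\langle y,z\rangle$ with $|z|=1$ is Gaussian with variance $1/d$. The Gaussian maximal inequality now gives

$$\mathbb E\sup_A\|\Pi_{U_k(A)}y\|^2\le2\,\mathbb E\max_{z\in\rm net}\langle y,z\rangle^2+\frac2d\le \frac{C'n\log d}{d}.\qquad∎$$

### 2 Learning below the ceiling

#### 2.1 An explicit readout

**Lemma 2.** *Let $y\in H_k$ have norm one, let $\sigma_k\ne0$, and put $q=\lceil k/K\rceil$. For all $D\ge3$, $N\ge K$ and $M\ge1$, there are weights $w$, depending only on $y$ and the random network, such that*

$$\mathbb E\|y-\hat y_w\|^2\le C\Big(\frac{D^k}{M}+\frac{D^q}{N}\Big),\qquad\mathbb E|w|^2\le CD^k.$$

*Proof.* If $N<D^q$, take $w=0$. Otherwise write $y(x)=T(x,\dots,x)$, with $T$ a symmetric traceless tensor. We have $\|T\|_F^2=D_{(k)}/k!$. Fixing $i$ indices of $T$ leaves a harmonic form of degree $k-i$, so

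$$\mathbb E_x\|T(x^{\otimes(k-i)},\cdot)\|_F^2=\prod_{r=k-i}^{k-1}\frac{D+2r}{r+1}\le D^i.\tag{A2}$$

Choose $\alpha$ with $|\alpha|=k$ and every $\alpha_j\le q$. Then $c_\alpha\ne0$. Define

$$g_S=\frac{T(a_{S_1}^{\otimes\alpha_1},\dots,a_{S_K}^{\otimes\alpha_K})}{c_\alpha\sqrt{\alpha!}},\qquad w_i=\frac{g_{S_i}}{\sqrt M}.$$

Tracelessness gives $\mathbb E|w|^2=\|T\|_F^2/c_\alpha^2\le CD^k$.

For a harmonic form $F$ of degree $n$ and a standard Gaussian vector $a$,

$$\mathbb E[F(a)\mid a\cdot x]=F(x)\,\mathrm{He}_n(a\cdot x).$$

Indeed, integration by parts and the mean value property give $\mathbb E[F(a)\mathrm{He}_{n'}(a\cdot x)]=\partial_x^{n'}F(0)=\delta_{nn'}\,n!\,F(x)$.

Fix a set $J$ of positions in $S$, and let $i=\sum_{j\in J}\alpha_j$. Apply this identity to each fiber outside $J$. It shows that the expectation of $g_Sh_S(x)$, given the fibers in $J$, equals

$$\frac{T\big(\bigotimes_{j\in J}a_{S_j}^{\otimes\alpha_j},\,x^{\otimes(k-i)}\big)}{c_\alpha\prod_{j\in J}\sqrt{\alpha_j!}}\ \cdot\ \mathbb E\Big[h_S(x)\prod_{j\notin J}e_{\alpha_j}(n_{S_j})\ \Big|\ (a_{S_j})_{j\in J}\Big].$$

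For $J=\emptyset$ this is $y(x)$, so $\hat y_w$ is unbiased. In general, the second factor has bounded fourth moment. Cauchy–Schwarz, hypercontractivity and Equation A2 bound the second moment of the product, averaged over $x$, by $CD^i\le CD^{q|J|}$.

A single term $g_Sh_S$ therefore has integrated variance at most $CD^k$. Two independently wired cells share exactly $j\ge1$ fibers with probability at most $CN^{-j}$. In that case, conditioning on the shared fibers bounds their integrated covariance by $CD^{qj}$. Cells that share no fiber have zero covariance. Consequently,

$$\mathbb E\|y-\hat y_w\|^2\le C\frac{D^k}M+C\sum_{j=1}^K\Big(\frac{D^q}N\Big)^j.\qquad∎$$

#### 2.2 Ridge regression

Draw $P+1$ examples with label vector $\mathbf y$. Let $X_{\mu i}=h_{S_i}(x^\mu)/\sqrt M$, $G=(XX^T+\lambda I)^{-1}$ and $\kappa_\mu=(XX^T)_{\mu\mu}$. The residual at example $\mu$, after training on the others, is $(G\mathbf y)_\mu/G_{\mu\mu}$. By exchangeability,

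$$\mathrm{Error}=\frac1{P+1}\,\mathbb E\sum_\mu\frac{(G\mathbf y)_\mu^2}{G_{\mu\mu}^2},\qquad\frac1{G_{\mu\mu}}\le\lambda+\kappa_\mu.\tag{A3}$$

We also have

$$\lambda^2|G\mathbf y|^2\le\lambda\,\mathbf y^TG\mathbf y=\min_w\big(|\mathbf y-Xw|^2+\lambda|w|^2\big)\le|\mathbf y|^2.$$

Given $A$ and $x^\mu$, the quantity $\kappa_\mu$ is an average of $M$ independent terms. Its conditional mean is a U-statistic in $N$ independent Gaussians, and hence an average of means of $\lfloor N/K\rfloor$ independent terms (Hoeffding, 1963). The Marcinkiewicz–Zygmund inequality gives

$$\|\kappa_\mu-\mathbb E\kappa_\mu\|_r\le C_r\min(M,N)^{-1/2}\qquad(r\ge2).$$

Put $R=\mathbb E\kappa_\mu+1$, which is a constant, and $\kappa^*=\max_\mu\kappa_\mu$. Suppose that $M,N\ge cD$ and that $P$ is at most polynomial in $D$. A union bound with $r$ large shows that $\mathbb E[(1+\kappa^*)^2\mathbf 1_{\kappa^*>R}]\to0$.

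By rotation invariance, $\kappa^*$ is independent of each individual $x^\mu$. Split Equation A3 according to whether $\kappa^*\le R$. For $\|y\|=1$, $\lambda$ bounded below, and any $w$ independent of the examples, this yields

$$\mathrm{Error}\le(1+R/\lambda)^2\ \mathbb E\big[\|y-\hat y_w\|^2+\lambda|w|^2/P\big]+o(1).\tag{A4}$$

#### 2.3 Proof of Theorem 2

We start with (b), treating each resource in turn.

- Given the examples and all other components, $y_k$ is a Gaussian vector subject to at most $P$ linear constraints. Every estimator therefore has error at least $\sum_kv_k(1-P/d_k)_+$.
- The $M$ cells span at most $M$ dimensions, so the error is at least $\sum_kv_k(1-M/d_k)_+$.
- With $m=\lfloor\nu\rfloor$, the function $y^\perp=\sum_{k>Km}(y_k-\Pi_{U_k(A)}y_k)$ is orthogonal to $V(A)$ and satisfies $\langle y,y^\perp\rangle=\|y^\perp\|^2$. The error is therefore at least $\mathbb E\|y^\perp\|^2$. This equals $\sum_{k>Km}v_k-o(1)$, by the dimension bound in Section 1.

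The bound belonging to the smallest term in Equation 5 proves (b). By Equation 11, it also gives the lower bound in (a).

For the upper bound, add the weights from Lemma 2 for $y_0,\dots,y_\ell$. Since $\lceil\ell/K\rceil\le m<\nu$ and $\ell<\nu_M$, they approximate $\sum_{k\le\ell}y_k$ with mean squared error $o(1)$. They also satisfy $\mathbb E|w|^2\le CD^\ell$. Insert them in Equation A4 with $\lambda=\log D$, and use $\ell<\nu_P$. ∎

### 3 Resolvents for conditionally independent cells

In this section $z_1,z_2,\dots\in\mathbb R^n$ are independent and identically distributed given an environment $\mathcal E$. Let $\Sigma=\mathbb E[z_1z_1^T\mid\mathcal E]$. We need the property

$$\mathbb E\sup_{\|B\|\le1}\mathbb E\Big[\,\big|z_1^TBz_1-\operatorname{tr}B\Sigma\big|\ \Big|\ \mathcal E\Big]=o(n).\tag{A5}$$

The supremum matters because, in our application, $B$ depends on the same mossy fibers as $z_1$.

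**Lemma 3.** *Put $\xi_{ij}=z_i\cdot z_j/\sqrt n$. Suppose that, unconditionally, $\xi_{13}^2$ is uniformly integrable and $(\xi_{13},\xi_{14},\xi_{23},\xi_{24})$ converges in law to four independent, identically distributed variables. Then Equation A5 holds.*

*Proof.* Condition on $\mathcal E$ and fix $B$. Let $v(z)$ be the sign of $z^TBz-\operatorname{tr}B\Sigma$, minus the mean of that sign. Then $\mathbb Ev=0$, $|v|\le2$ and $\mathbb Ev^2\le1$. Since $\|B\|_F\le\sqrt n$,

$$\Big(\tfrac1n\mathbb E|z^TBz-\operatorname{tr}B\Sigma|\Big)^2=\Big(\tfrac1n\operatorname{tr}B\,\mathbb E[v\,zz^T]\Big)^2\le\mathbb E[v(z_1)v(z_3)\xi_{13}^2].$$

Let $W_{ij}=\min(\xi_{ij}^2,T)-c_T$, where $c_T$ is the limiting unconditional mean of the minimum. The norm of the integral operator with kernel $W$ is at most the fourth root of the trace of its fourth power. Using $\mathbb Ev=0$, the last display is thus at most

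$$4\,\mathbb E(\xi_{13}^2-T)_++\big(\mathbb E\,W_{13}W_{23}W_{24}W_{14}\big)^{1/4}.$$

This bound does not depend on $B$. Average over $\mathcal E$ and apply Jensen's inequality. The second term tends to zero by the assumed joint convergence. The first is uniformly small for large $T$. ∎

**Lemma 4.** *Assume Equation A5, and let $n/M\to\gamma\in(0,\infty)$. Let $\Sigma_0\succeq0$ be $\mathcal E$-measurable, with $\mathbb E\|\Sigma_0\|_F^2=O(n)$ and $\mathbb E\|\Sigma-\Sigma_0\|_F^2=o(n)$. Suppose its spectral distribution converges in probability to a fixed law $\mathcal L$. For $\lambda>0$, define $\tau\in(0,1]$ by*

$$\tau+\gamma\int\frac{\tau t}{\tau t+\lambda}\,d\mathcal L(t)=1.\tag{A6}$$

*Put $G=(M^{-1}\sum_{i\le M}z_iz_i^T+\lambda I)^{-1}$ and $G_0=(\tau\Sigma_0+\lambda I)^{-1}$. Let $G_{-i}$ be $G$ with $z_i$ omitted. Then:*

*(a) $\mathbb E|\operatorname{tr}B(G-G_0)|=o(n)$ for $\mathcal E$-measurable $B$ with $\mathbb E\|B\|_F^2=O(n)$.*

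*(b) $(1+z_1^TG_{-1}z_1/M)^{-1}\to\tau$ in probability.*

*(c) $\mathbb E\sum_\mu\big(G_{\mu\mu}-(G_0)_{\mu\mu}\big)^2=o(n)$.*

*Proof.* Discarding singular values above $T$ changes $B$ by at most $\|B\|_F^2/T$ in nuclear norm. All resolvents here have norm at most $1/\lambda$. It therefore suffices to prove statements about normalized traces for $B$ of bounded norm.

The matrix $G-G_{-i}$ has rank at most one and norm at most $1/\lambda$. By the Efron–Stein inequality, $n^{-1}\operatorname{tr}BG$ concentrates around its conditional mean. This applies in particular to $B=\Sigma_0$. Together with Equation A5, it gives

$$(1+z_i^TG_{-i}z_i/M)^{-1}-\hat\tau\to0\ \text{ in probability},\qquad\hat\tau=\big(1+\mathbb E[\operatorname{tr}\Sigma_0G\mid\mathcal E]/M\big)^{-1}.$$

Put $\hat G=(\hat\tau\Sigma_0+\lambda I)^{-1}$. The resolvent and Sherman–Morrison identities give

$$\operatorname{tr}B(\hat G-G)=\frac1M\sum_i\frac{z_i^T\hat GBG_{-i}z_i}{1+z_i^TG_{-i}z_i/M}-\hat\tau\operatorname{tr}(\hat GBG\Sigma_0).$$

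By Equation A5, each summand equals $\hat\tau\operatorname{tr}(\hat GBG\Sigma_0)$ up to an error that is $o(n)$ in $L^1$. This proves (a) with $\hat G$ in place of $G_0$.

Taking $B=\Sigma_0$ shows that $\hat\tau$ satisfies Equation A6 up to an error vanishing in probability. The left side of that equation increases with slope at least one, so $\hat\tau\to\tau$. Parts (a) and (b) follow.

For (c), apply (a) to diagonal sign matrices. This shows that $\mathbb E[G_{\mu\mu}\mid\mathcal E]-(G_0)_{\mu\mu}$ vanishes on average over $\mu$. By Efron–Stein, the expected sum of the conditional variances is at most

$$M\ \mathbb E\min\Big\{\lambda^{-2},\ M^{-2}\sum_\mu(G_{-1}z_1)_\mu^4\Big\}.\tag{A7}$$

Apply Equation A5 to $G_{-1}\operatorname{diag}(\epsilon)G_{-1}$, with independent random signs $\epsilon_\mu$. Khintchine's inequality gives

$$\mathbb E\Big(\sum_\mu\big[(G_{-1}z_1)_\mu^2-(G_{-1}\Sigma G_{-1})_{\mu\mu}\big]^2\Big)^{1/2}=o(n).$$

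Since $\|G_{-1}\Sigma G_{-1}\|_F=O(\sqrt n)$ in probability, we obtain $\sum_\mu(G_{-1}z_1)_\mu^4=o(n^2)$ in probability. By bounded convergence, the expression in Equation A7 is $o(n)$. ∎

### 4 Calculation of the learning curve

We prove Theorem 3 by computing the coefficients $\beta_l$ in Equation 11. For $l<k$, Lemma 2 and Equation A4 give $\beta_l\to0$. For the other frequencies we use Equation A3. From now on we write $P$ for $P+1$, which leaves $\psi_P$ unchanged.

#### 4.1 Removing components of low rank

The assumption on $\nu$ implies that $\omega(\alpha)=k$ exactly when $|\alpha|=k$ and every $\alpha_j\le m$. Fix $L>k$. Let $h_S^{\rm s}$ be the part of Equation 14 with $\omega=k$. Let $h_S^{\rm n}$ be the part with $\omega>k$ and $|\alpha|\le L$, and denote its power by $b_L$. Define

$$z_S=\Pi_kh_S^{\rm s}+h_S^{\rm n}.$$

The difference $h_S-z_S$ consists of three parts.

- The terms with $|\alpha|>L$ have mean square $\epsilon_L=\sum_{n>L}\sigma_n^2$.
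- The function $h_S^{\rm s}-\Pi_kh_S^{\rm s}$ is a polynomial of degree below $k$.
- The remaining terms have $\omega(\alpha)<k$. As $S$ varies, their $j$th factor lies in a space of dimension at most $\min\{N,\binom{D+\alpha_j}{\alpha_j}\}$. Each such $\alpha$ thus contributes at most $D^{\omega(\alpha)+o(1)}=o(P)$ dimensions.

The last two parts change $X$ by a matrix of rank $o(P)$. A perturbation of rank $r$ changes $G$ by at most $\sqrt{2r}/\lambda$ in Frobenius norm. A general perturbation $\delta X$ changes it by at most $\lambda^{-3/2}\|\delta X\|_F$, by the resolvent identity and $\|X^TG\|\le1/(2\sqrt\lambda)$. Therefore the resolvent $G^{(L)}$ formed from the functions $z_S$ satisfies

$$\mathbb E\|G-G^{(L)}\|_F^2\le2\lambda^{-3}\epsilon_LP+o(P).\tag{A8}$$

Averaged over $A$, the covariance of $h_S^{\rm s}$ is $s(x\cdot x')^k$. Hence $\Pi_kh_S^{\rm s}$ has covariance $s\eta_DP_{k,D}(x\cdot x')$, and $h_S^{\rm s}(x)-\Pi_kh_S^{\rm s}(x)$ has variance $s(1-\eta_D)\to0$. By hypercontractivity, this difference tends to zero in every $L^r$, and $z_S(x)$ has bounded moments of every order.

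#### 4.2 Overlaps between cells

Let $S,T$ be independent random tuples, and put

$$\Gamma=\langle z_S,z_T\rangle,\qquad\Gamma^{\rm s}=\langle\Pi_kh_S^{\rm s},\Pi_kh_T^{\rm s}\rangle.$$

**Lemma 5.** *Both $\mathbb E(\Gamma-\Gamma^{\rm s})^2$ and $\mathbb E[\Gamma^2\mathbf 1_{S\cap T\ne\emptyset}]$ are $o(D^{-k})$. For disjoint tuples, $D^{k/2}\Gamma^{\rm s}$ has bounded moments of every order. For four disjoint tuples, its values on the pairs $13,14,23,24$ converge jointly in law to independent, identically distributed variables.*

*Proof.* Under $\Pi_k$, the function $h_S^{\rm s}$ can be replaced by its leading form

$$\sum_{\omega(\alpha)=k}\frac{c_\alpha}{\sqrt{\alpha!}}\prod_j(a_{S_j}\cdot x)^{\alpha_j}.$$

Apply Equation 13. Each Laplacian contracts two linear factors, and $[\cdot,\cdot]$ pairs the remaining factors across the two cells. Thus $D^{k/2}\Gamma^{\rm s}$ is a finite sum of monomials with convergent coefficients. Each monomial has $i$ factors $a\cdot a'/D$ within $S$, another $i$ within $T$, and $k-2i$ factors $a\cdot a'/\sqrt D$ between $S$ and $T$.

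For disjoint tuples, all factors have bounded moments. Those within a tuple converge to constants. Those between tuples converge jointly to independent Gaussians, one for each pair of fibers. Different pairs of tuples use different Gaussians, which proves the last two assertions.

If $S$ and $T$ share $j$ fibers, at most $mj$ of the factors between them pair a fiber with itself. Each of these has order $\sqrt D$ in every $L^r$. Therefore

$$D^k\,\mathbb E[(\Gamma^{\rm s})^2\mathbf 1_{S\cap T\ne\emptyset}]\le C\sum_{j=1}^K(D^m/N)^j\to0.$$

Next consider noise terms with indices $\alpha$ in cell $S$ and $\alpha'$ in cell $T$. Suppose the shared fibers occupy positions $J$ and $J'$, possibly empty. This pattern has probability at most $CN^{-|J|}$. Write the squared inner product of the two terms as an integral over $x,x'$, and average over $A$. An unshared fiber contributes $(x\cdot x')^{\alpha_j}$ or $(x\cdot x')^{\alpha'_j}$, while a shared fiber contributes a bounded factor. Since $\mathbb E|x\cdot x'|^r\le C_rD^{-r/2}$, the contribution of this pattern is at most

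$$CN^{-|J|}D^{-\frac12\left(\sum_{j\notin J}\alpha_j+\sum_{j\notin J'}\alpha'_j\right)}\le D^{-\frac12(\omega(\alpha)+\omega(\alpha'))+o(1)}=o(D^{-k}).$$

There are finitely many indices and patterns, so $\mathbb E\langle h_S^{\rm n},h_T^{\rm n}\rangle^2=o(D^{-k})$.

Finally, fix $A$, and let $\mathcal C_{\rm s}$ and $\mathcal C_{\rm n}$ be the second-moment operators of $\Pi_kh_S^{\rm s}$ and $h_S^{\rm n}$ over random $S$. Then

$$\mathbb E_{S,T}\langle\Pi_kh_S^{\rm s},h_T^{\rm n}\rangle^2=\operatorname{tr}\mathcal C_{\rm s}\mathcal C_{\rm n}\le\|\mathcal C_{\rm s}\|_F\|\mathcal C_{\rm n}\|_F.$$

The preceding estimates say that $\mathbb E\|\mathcal C_{\rm s}\|_F^2=O(D^{-k})$ and $\mathbb E\|\mathcal C_{\rm n}\|_F^2=o(D^{-k})$. Cauchy–Schwarz shows that the cross terms also have mean square $o(D^{-k})$. ∎

#### 4.3 Verifying the hypotheses of Lemmas 3 and 4

Take $\mathcal E=(A,x^1,\dots,x^P)$ and $z_i=(z_{S_i}(x^\mu))_\mu\in\mathbb R^P$. These vectors are independent given $\mathcal E$. Let $\Gamma_{ij}=\langle z_{S_i},z_{S_j}\rangle$.

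*Joint convergence.* Four random tuples are disjoint with probability tending to one. Given $A$ and the tuples, each $\xi_{ij}-\sqrt P\,\Gamma_{ij}$ is a normalized sum of $P$ independent centered terms. Their conditional fourth moments are bounded in probability.

To compute their conditional covariances, we may replace $z_S$ by $h_S^{\rm s}+h_S^{\rm n}$, by Section 4.1. This is a fixed polynomial of $K$ fiber activities, with Gaussian mean zero and variance $s+b_L$. The Gram matrix of the $4K$ selected rows, divided by $D$, tends to the identity. The joint moments of their activities over $x$ therefore tend to those of independent Gaussians. The conditional covariance matrix for the pairs $13,14,23,24$ consequently tends to $(s+b_L)^2I_4$ in probability.

By Lyapunov's central limit theorem, these four fluctuations become independent Gaussians, independent also of the $\sqrt P\,\Gamma_{ij}$. Lemma 5 now gives the joint convergence required in Lemma 3.

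*Uniform integrability.* Lemma 5 gives

$$\mathbb E[\xi_{13}^2\mathbf 1_{S_1\cap S_3\ne\emptyset}]\le P\,\mathbb E[\Gamma^2\mathbf 1_{S\cap T\ne\emptyset}]+C/N\to0.\tag{A9}$$

On disjoint tuples, $\xi_{13}-\sqrt P\,\Gamma_{13}$ and $\sqrt P\,\Gamma_{13}^{\rm s}$ are bounded in $L^4$, and the remainder tends to zero in $L^2$. Thus $\xi_{13}^2$ is uniformly integrable, and Equation A5 holds.

*Covariance.* Given the inputs, cells with disjoint tuples are independent over $A$. Expanding the square and using Equation A9 gives

$$\mathbb E\|\Sigma-\mathbb E_A\Sigma\|_F^2\le P\,\mathbb E[\xi_{13}^2\mathbf 1_{S_1\cap S_3\ne\emptyset}]=o(P).$$

Let $Q_l=(P_{l,D}(x^\mu\cdot x^{\mu'}))_{\mu\mu'}$. Signal and noise belong to Hermite chaoses of different orders in $A$, so they are uncorrelated. Hence

$$(\mathbb E_A\Sigma)_{\mu\mu'}=s\eta_D(Q_k)_{\mu\mu'}+\sum_{\omega(\alpha)>k,\ |\alpha|\le L}c_\alpha^2\,(x^\mu\cdot x^{\mu'})^{|\alpha|}.$$

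Every exponent in the sum exceeds $k$. The off-diagonal part of the sum thus has expected squared Frobenius norm $O(P^2D^{-k-1})=o(P)$. Since $\mathbb E\|Q_k\|_F^2=O(P)$, we may take

$$\Sigma_0=sQ_k+b_LI.$$

*The matrix $Q_k$.* Its limiting spectrum is known (Xiao et al., 2022). We also need its diagonal resolvent entries, and both follow from Section 3. Let $Y(x)\in\mathbb R^{d_k}$ list an orthonormal basis of $H_k$, so that $(Q_k)_{\mu\mu'}=Y(x^\mu)\cdot Y(x^{\mu'})/d_k$.

The rescaled overlaps $\sqrt{d_k}\,P_{k,D}(x^\mu\cdot x^{\mu'})$ of distinct pairs have bounded moments. They converge jointly to the values of $e_k$ at independent Gaussians. Lemmas 3 and 4 therefore apply to the $P$ vectors $\sqrt{P/d_k}\,Y(x^\mu)$, with a trivial environment, $\gamma=1/\psi_P$ and $\mathcal L=\delta_{\psi_P}$. By the Schur complement formula, $r[(Q_k+rI)^{-1}]_{\mu\mu}$ is the quantity in Lemma 4(b) at ridge $r$. Solving Equation A6 gives, for every $r>0$,

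$$[(Q_k+rI)^{-1}]_{\mu\mu}\to\frac1{r+u}\ \text{ in probability},\qquad\psi_Pu=(1-u)(r+u),\quad u\in(0,1).\tag{A10}$$

In particular, the spectral distribution of $Q_k$ converges.

#### 4.4 From the resolvent to the error

If $\psi_M<\infty$, apply Lemma 4 with $\gamma=\psi_P/\psi_M$. If $\psi_M=\infty$, then

$$\mathbb E\Big\|M^{-1}\sum_iz_iz_i^T-\Sigma\Big\|_F^2\le CP^2/M=o(P),$$

so conclusions (a) and (c) of that lemma hold directly, with $\gamma=0$ and $\tau=1$.

Now let $L\to\infty$, using Equation A8 and the continuity of the limits in $b_L$. Define $r=\zeta+\lambda/(\tau s)$, take $u$ from Equation A10, and put $\Lambda=\tau s(r+u)$. For the original resolvent we obtain

$$\frac1P\,\mathbb E\sum_\mu\big(G_{\mu\mu}-\Lambda^{-1}\big)^2\to0,\qquad\frac1P\,\mathbb E\operatorname{tr}Q_kG\to\frac u\Lambda.\tag{A11}$$

Equation A6 reads $\tau=1-\gamma(1-\lambda/\Lambda)$. Substituting $r+u=\psi_Pu/(1-u)$ and $\zeta+u=\rho(u)u/(1-u)$ gives

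$$\frac\lambda\Lambda=1-\frac{\rho(u)}{\psi_P},\qquad\tau=1-\frac{\rho(u)}{\psi_M},\qquad\Lambda=\frac{su}{1-u}\,\psi_P\Big(1-\frac{\rho(u)}{\psi_M}\Big).\tag{A12}$$

These identities give Equation 8 and the stated formula for $\Lambda$. The function $\rho$ decreases from $\infty$ to $0$ on $(0,1)$. On the admissible interval, the right side of Equation 8 thus increases from $0$ to $\infty$ with positive derivative. The solution is therefore unique and smooth in $\lambda$.

Both $\mathbb E\operatorname{tr}G$ and $\mathbb E\operatorname{tr}Q_kG$ are convex in $\lambda$, so their normalized derivatives converge to the derivatives of their limits:

$$\frac1P\,\mathbb E\operatorname{tr}G^2\to-(1/\Lambda)',\qquad\frac1P\,\mathbb E\operatorname{tr}Q_kG^2\to-(u/\Lambda)'.$$

Equation A3, applied to a Gaussian target in $H_l$, gives

$$\beta_l=\frac1P\,\mathbb E\sum_\mu\frac{(GQ_lG)_{\mu\mu}}{G_{\mu\mu}^2}.$$

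For $l\ge k$ we have $\mathbb E\|GQ_lG\|_F^2=O(P)$, uniformly in $l$. Also, $G_{\mu\mu}^{-1}\le\lambda+\kappa_\mu$ has bounded moments of all orders. By Equation A11 and Cauchy–Schwarz, we may replace $G_{\mu\mu}^{-2}$ by $\Lambda^2$ at a cost of $o(1)$. Hence

$$\beta_k\to-\Lambda^2(u/\Lambda)'=u\Lambda'-u'\Lambda.$$

For $l>k$, we have $\mathbb E\|Q_l-I\|_F^2\le P^2/d_{k+1}=o(P)$. Thus $\beta_l\to-\Lambda^2(1/\Lambda)'=\Lambda'$, uniformly in $l$. This proves Theorem 3. ∎

### 5 The unregularized limit and the corollaries

*Equation 10.* Regard $\lambda$ and $\Lambda$ as functions of $u$ through Equations 8 and A12. The limit of $\beta_k$ is $(u\Lambda_u-\Lambda)/\lambda_u$, where subscripts denote derivatives in $u$. Evaluate it where $\rho(u)=\min(\psi_P,\psi_M)$.

If $\psi_P>\psi_M$, then $\Lambda=0$ and $\Lambda_u/\lambda_u=\psi_P/(\psi_P-\psi_M)$. If $\psi_P<\psi_M$, put $\chi=(1-u)^2/\psi_P$. Then $-\rho_u=\psi_P(1-\chi)/(u(1-u))$, and

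$$\frac{\Lambda_u}{\lambda_u}=\frac1{1-\chi}+\frac{\psi_P}{\psi_M-\psi_P},\qquad\frac\Lambda{\lambda_u}=\frac{u(1-u)}{1-\chi}.$$

Substitution gives both lines of Equation 10.

*Proof of Corollary 1.* The function $\rho$ increases with $\zeta$ and decreases with $u$, so the unregularized value of $u$ increases with $\zeta$. It remains to check that $u^2/(1-\chi)$ increases with $u$ when $\psi_P<\psi_M$. The derivative of its reciprocal has the sign of $1-u-\psi_P$. This is negative because $\psi_P=\rho(u)>1-u$, which proves (a).

Adding a ball cannot decrease $\omega$, so $p_k\le p_n\le1$ for $n>k$. This gives the two bounds on $\zeta$. A union bound over sets of $m+1$ balls gives the bound on $p_k$.

If $k\le m$, every $p_n$ with $n\ge k$ equals one. If $k>m$, then $p_k<1$, whereas $p_n\to1$ because $K\nu>k$. Infinitely many $\sigma_n$ are nonzero, since consecutive Hermite polynomials have no common root. Hence $\zeta>\zeta_{\rm dense}$. ∎

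*Proof of Corollary 2.* As $\nu\uparrow2$, we eventually have $\lfloor\nu\rfloor=1$ and $\lfloor r\nu\rfloor=\lceil2r\rceil-1$. This proves necessity. Conversely, suppose $K\ge\lceil2r\rceil-1$ and $m=\lfloor\nu\rfloor\ge1$. Since $(r-1)(m-1)\ge0$,

$$r\nu<r(m+1)\le(2r-1)m+1\le Km+1.$$

Therefore $\lfloor r\nu\rfloor\le Km$. ∎
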